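# Kronecker Network Identification with the Maximum Entropy Kernel Dominates Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the kernel-based estimator of Kronecker networks loses when the true network has no Kronecker structure, or when the hyperparameter search stops at a poor local minimum. For orthogonal regressors, it loses nothing. Once the impulse responses are longer than a universal constant, the estimator has strictly smaller risk than least squares for every network, every network size and every choice of stationary point. It also obtains almost all the gain of an oracle that knows the Kronecker topology. Weaker guarantees hold for arbitrary regressors and under feedback. Dominance fails for the product kernel, and for the maximum entropy kernel with three or more factors.

## 1 Introduction

A large dynamic network has many more impulse responses than a typical data record can determine. Kernel-based prediction error methods compensate with a Gaussian prior, whose hyperparameters are fitted by marginal likelihood (Pillonetto and De Nicolao, 2010). Chiuso and Pillonetto (2012) learn sparse Granger causality networks by giving each edge its own scale factor. Zorzi (2022) considers networks whose support is a Kronecker product. He derives from the maximum entropy principle a kernel in which an edge has scale factor $\lambda\gamma/(\lambda+\gamma)$. Here $\lambda$ belongs to a pair of modules, and $\gamma$ to a pair of positions within a module.

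Sharing hyperparameters creates two dangers. The network may not have the assumed structure, so that a strong edge is shrunk together with the weak edges that share its hyperparameters. Moreover, the marginal likelihood is not convex, and a solver returns only a local minimum. It is therefore natural to ask whether this estimator can do worse than using no prior at all.

For disjoint groups and orthogonal regressors the answer is classical. Marginal likelihood gives a positive-part rule of James and Stein (1961) in each group, and this dominates least squares when the groups have at least four coefficients. Beyond this case, the risk theory is mostly asymptotic. Aravkin et al. (2014) study one scale factor per group. Chiuso (2016) relates their results to minimax rules, and notes that this does not prove minimaxity. Ju et al. (2025) compute the large-sample excess risk of empirical Bayes estimators, and exhibit systems on which least squares is better.

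For two-way arrays, Brown et al. (2018) prove the asymptotic optimality of a tuned estimator in which rows and columns act on the means. Priors whose precisions add over overlapping groups, as they do here, also appear in Shervashidze and Bach (2015). We know of no finite-sample dominance theorem for a marginal likelihood estimator with such overlapping groups.

The present paper proves one, under the orthogonality conditions with which Zorzi (2022) analyzes sparsity. The mechanism is simple. Raising all hyperparameters at unit speed raises every scale factor at a speed between $1/2$ and $1$, and the ratio two is exactly the amount of overshrinkage that a James–Stein rule tolerates. The difficulty is that this leaves no obvious margin to pay for fitting the hyperparameters. Stein's lemma does not apply either, because a local minimum can jump as the data vary. We identify the remaining margin and show that it covers the cost of fitting, uniformly in the size of the network.

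Section 2 recalls the model and the estimator, and Section 3 states the problem. Section 4 proves dominance. Section 5 treats arbitrary regressors and feedback. Section 6 gives the counterexamples for other kernels, and Section 7 concludes.

### Notation

We write $x\wedge y$ and $x\vee y$ for the minimum and maximum, and $\|v\|_W^2=v^\top Wv$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|X\|_{L^2}=(\mathbb E X^2)^{1/2}$. The letter $C$ and the symbol $\lesssim$ refer to universal constants. In particular, these do not depend on the system or on any dimension.

## 2 Kronecker models

Consider the model
$$y(\tau)=\sum_{j\ge1}G_j\,y(\tau-j)+\sum_{j\ge1}F_j\,u(\tau-j)+e(\tau),\qquad \tau=1,\dots,N,$$
with zero initial conditions. The output has $p_1p_2$ components and the deterministic input has $m$ components. The noise is white and Gaussian, with known diagonal covariance. We assume nothing about the supports of $G$ and $F$.

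Index the outputs by pairs $hk$, with $h\le p_1$ and $k\le p_2$. The impulse response from output $jl$ to output $hk$ is placed in row $a=(h,j)$ and column $b=(k,l)$ of a $p_1^2\times p_2^2$ array. The response from input $i$ to output $hk$ is placed in row $h$ and column $(k,i)$ of a $p_1\times p_2m$ array. We call the entries *cells*, and the rows and columns *lines*. The support is a Kronecker product exactly when every null cell lies in a null line.

In each array, row $a$ has a hyperparameter $\lambda_a\ge0$ and column $b$ has a hyperparameter $\gamma_b\ge0$. The prior of Zorzi (2022) makes the impulse responses $\theta_i$ independent and Gaussian, with kernels $x_iP_i$, where
$$x_{ab}=\frac{\lambda_a\gamma_b}{\lambda_a+\gamma_b}\qquad(x_{ab}=0\text{ if }\lambda_a=\gamma_b=0).\tag{1}$$
Here $P_i$ is a fixed kernel, common to the cells of an array. We denote by $\xi$ the vector of all hyperparameters, by $n_\xi$ its length, and by $M$ the number of cells.

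Stacking the data and normalizing the noise gives
$$y=\mu+e,\qquad \mu=\sum_i\Phi_i\theta_i,\qquad e\sim\mathcal N(0,I_n),\qquad n=Np_1p_2,$$
where $\Phi_i$ contains the lagged regressor of cell $i$. Set
$$W_i=\Phi_iP_i\Phi_i^\top,\qquad W=\sum_iW_i,\qquad V=I+\sum_ix_iW_i .$$
Up to a constant, twice the negative log-marginal likelihood is
$$\ell(\xi)=\log\det V+y^\top V^{-1}y .$$
This standard form is the one used in the sparsity analysis of Zorzi (2022). The posterior mean of $\mu$ is $\hat\mu=y-\hat e$, where $\hat e=V^{-1}y$.

We call $\xi\ge0$ *stationary* if the one-sided derivative of $\ell$ is nonnegative in every feasible direction. Every local minimum is stationary. We impose no upper bound on $\xi$, and a global minimum still exists when no $W_i$ vanishes. Indeed, $\ell$ is coercive in $x$. Moving a constant from the $1/\lambda_a$ to the $1/\gamma_b$ leaves $x$ unchanged, and lets us take $\max\lambda=\max\gamma=2\max x$ in each array.

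Throughout, **K** denotes the posterior mean at a stationary point selected in any measurable way.

## 3 Problem formulation

We measure performance by
$$\mathcal R=\mathbb E\|\hat\mu-\mu\|_W^2,$$
with the true system held fixed. A least squares (LS) fit satisfies $\Phi_i^\top(y-\hat\mu)=0$ for all $i$, so its loss is $\|e\|_W^2$. The orthogonal setting of Zorzi (2022, Section 5), with the regressors treated as fixed, is the following.

**Assumption 1.** The impulse responses have length $T$, the kernels $P_i$ are positive definite, and the regressors are deterministic. For some $\nu>0$, the matrix $P_i^{1/2}\Phi_i^\top\Phi_jP_j^{1/2}$ equals $\nu I_T$ if $i=j$, and zero otherwise.

Under this assumption $W$ is $\nu$ times the projection on the regressors. Hence $\mathcal R/\nu$ is the ordinary prediction risk $\mathbb E\|\hat\mu-\mu\|^2$. Least squares has constant risk $\nu TM$ and is minimax.

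**Problem 1.** Is $\mathcal R_K\le\mathcal R_{LS}$ for every true system and every selection of the stationary point?

Let $w=\gamma/(\lambda+\gamma)$, with $w=1/2$ if $\lambda=\gamma=0$. The one-sided derivative of (1) is
$$\dot x=w^2\dot\lambda+(1-w)^2\dot\gamma .\tag{2}$$
At $\lambda=\gamma=0$ this formula holds when $\dot\lambda=\dot\gamma$, while $\dot x=0$ if only one of the two moves. The direction $\dot\lambda\equiv\dot\gamma\equiv2$ gives
$$\dot x=1+\rho^2\in[1,2],\qquad \rho=2w-1.\tag{3}$$

**Proposition 1.** *For any regressors, every stationary point satisfies $\|\hat e\|_W^2\le2\operatorname{tr}(V^{-1}W)$.*

*Proof.* We have $\partial\ell/\partial x_i=\operatorname{tr}(V^{-1}W_i)-\|\hat e\|^2_{W_i}$, a difference of two nonnegative terms. Stationarity in the direction (3) gives
$$\|\hat e\|_W^2\le\sum_i\dot x_i\|\hat e\|_{W_i}^2\le\sum_i\dot x_i\operatorname{tr}(V^{-1}W_i)\le2\operatorname{tr}(V^{-1}W).\qquad\square$$

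For fixed hyperparameters and regressors, $\|\hat e\|_W^2-2\operatorname{tr}(V^{-1}W)$ is an unbiased estimate of $\mathcal R_K-\mathcal R_{LS}$. It remains to account for the dependence of $\xi$ on the data.

## 4 Dominance over least squares

Let $Z$ be the number of cells lying in a line on which all true impulse responses vanish. For a Kronecker network, $Z$ is the number of absent edges. An oracle that removes these cells before applying least squares has risk $\mathcal R_{LS}-\nu TZ$.

**Theorem 2.** *There is a universal constant $C_0$ with the following property. Under Assumption 1, if $T>C_0^2$, then for every true system and every selection of the stationary point,*
$$\mathcal R_K<\mathcal R_{LS}-\Big(1-\frac{C_0}{\sqrt T}\Big)\nu TZ .$$
*In particular, **K** is minimax and strictly dominates least squares.*

### 4.1 Reduction to an array of normal means

Under Assumption 1, the likelihood and the risk are sums over the two arrays. We therefore consider one array, of size $n_1\times n_2$. An unsubscripted sum runs over its cells, and row and column quantities are read as functions of the cell. Every statement about rows has a counterpart for columns.

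Rescale the hyperparameters by $\nu$, and set
$$Y_i=\nu^{-1/2}P_i^{1/2}\Phi_i^\top y=\vartheta_i+\varepsilon_i,\qquad \vartheta_i=\nu^{1/2}P_i^{-1/2}\theta_i .$$
The $\varepsilon_i$ are independent $\mathcal N(0,I_T)$. Define
$$s=\frac1{1+x},\qquad z=\frac{\|Y\|^2}{T},\qquad \eta=\varepsilon^\top Y-T,\qquad \Gamma=\sum(2s-s^2z).$$
Then $\ell=T\sum(sz-\log s)$ up to a constant, and the estimate of $\vartheta$ is $(1-s)Y$. Stationarity means that $\sum\dot x(s-s^2z)\ge0$ in every feasible direction. Expanding $\|\varepsilon-sY\|^2$ gives
$$(\mathcal R_{LS}-\mathcal R_K)/\nu=T\,\mathbb E\Gamma+2\,\mathbb E\sum s\eta .\tag{4}$$
With $z^\circ=\mathbb Ez=1+\|\vartheta\|^2/T$, we have
$$\operatorname{Var}z\le4z^\circ,\qquad \mathbb E\eta=0,\qquad \operatorname{Var}\eta\le2Tz^\circ .$$

For a line $L$ with $|L|$ cells, let $\hat H_L=\sum_Lz$ and $H_L=\sum_Lz^\circ\ge|L|$. Define the deterministic quantities
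$$\alpha_a=n_2/H_a,\qquad \beta_b=n_1/H_b,\qquad \bar t=\alpha+\beta .$$
Let $\alpha^*$ be the $\lceil n_1/2\rceil$-th smallest $\alpha_a$, define $\beta^*$ likewise, and set $\delta=\alpha^*+\beta^*$. The margin available to **K** will be measured by
$$Q=Q_0+\sum\alpha\wedge\beta+\sum_a\alpha_a+\sum_b\beta_b+n_1n_2\delta,$$
where
$$Q_0=\sum(\alpha^2+\beta^2)=\sum_L\frac{|L|^3}{H_L^2}.$$
We will show that the first term in (4) is at least of order $TQ$, and the second at most of order $\sqrt T\,Q$. Summing along lines gives
$$\sum\bar tz^\circ=2n_1n_2,\qquad \sum\bar t^{\,3}z^\circ\le4\sum(\alpha^3+\beta^3)z^\circ=4Q_0 .\tag{5}$$

### 4.2 Properties of stationary points

Set $r_a=1/(1+\lambda_a)$, $c_b=1/(1+\gamma_b)$ and $t=r+c$.

**Lemma 3.** *At every stationary point the following hold.*

*(a) $r\vee c\le s\le t$, $\ t-s\le2rc$, and $1/s-1/t\le1$.*

*(b) Every line satisfies $\sum_L(1-s)^2(z-1/s)=0$, and*
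$$\sum_L\frac1s\le\hat H_L+2|L|,\qquad \Big|\sum_L\Big(z-\frac1t\Big)\Big|\le2\sum_L(tz+1).$$

*(c) Every row satisfies $r_a\sum_{b:\gamma_b\ge1}z_{ab}\le4n_2$.*

*(d) For every nondecreasing $\psi\ge0$, we have $\sum\psi(r\vee c)\,sz\le4\sum\psi(r\vee c)$.*

*(e) $\Gamma\ge\sum s^2(z\wedge1)$ and $\Gamma\ge\sum\big[r\wedge c-rc+\tfrac14(r-c)^2z\big]$.*

*Proof.* (a) Since $x\le\lambda\wedge\gamma$, we have $s\ge r\vee c$. If $rc<1$, direct calculation gives $t-s=rc(2-t)/(1-rc)$, which lies in $[0,2rc]$ because $2rc\le t\le2$. If $rc=1$, then $t-s=1$. Finally, $1/s-1/t\le2rc/(st)\le1$.

(b) If $\lambda_a>0$, it can move in both directions, so
$$\sum_bw^2(s-s^2z)=0.\tag{6}$$
As $w=x/\lambda_a$ and $xs=1-s$, this is the first claim. If $\lambda_a=0$, then $s=1$ on the row and the claim is trivial. It follows that
$$\sum_L(z-1/s)=\sum_L(2-s)(sz-1).$$
Both inequalities follow from this and (a).

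(c) We always have $ws\le r$. When $\gamma\ge1$, we also have $ws=1/(1+\lambda+\lambda/\gamma)\ge r/2$. If $\lambda_a>0$, then (6) gives $\sum_b(ws)^2z\le n_2r_a$, and the claim follows. If $\lambda_a=0$, increasing it gives $\sum_{b:\gamma_b>0}(1-z)\ge0$, which also suffices.

(d) Take $\dot\lambda=\psi(r)/r$ and $\dot\gamma=\psi(c)/c$ in (2). Since $ws\le r$ and $(1-w)s\le c$, we get $\dot xs\le\psi(r\vee c)$. If $\lambda\le\gamma$, then $w\ge1/2$ and $s\ge r\ge c$, so $\dot xs\ge\psi(r\vee c)/4$. The case $\lambda>\gamma$ is symmetric. Now use $\sum(\dot xs)\,sz\le\sum\dot xs$.

(e) Subtract from $\Gamma$ the nonnegative derivative in the direction (3). This gives
$$\Gamma\ge\sum\big[(1-\rho^2)s+\rho^2s^2z\big],$$
and each term is at least $s^2(z\wedge1)$. For the second bound, suppose $\lambda\le\gamma$ and $\gamma>0$. Then $1-\rho^2\ge\lambda/\gamma\ge\lambda c$ and $\rho\ge(\gamma-\lambda)c/2$. Multiplying by $s\ge r$ gives $(1-\rho^2)s\ge(1-r)c$ and $\rho s\ge(r-c)/2$. The remaining cases are symmetric or trivial. $\square$

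Call row $a$ *exceptional* if $r_a>16\alpha_a$, and column $b$ exceptional if $c_b>16\beta_b$. These lines are shrunk much more than their energy warrants. Let
$$U=\sum_{L\text{ exceptional}}(H_L+\hat H_L).$$

**Lemma 4.** *We have $\mathbb EU\lesssim Q_0$ and $\mathbb E\sum_{L\text{ exceptional}}\sum_L|\eta|\lesssim\sqrt T\,Q_0$.*

*Proof.* A noncentral chi-square variable $X$ satisfies $\mathbb Ee^{-X/4}\le e^{-\mathbb EX/6}$. Therefore
$$\mathbb P(X<\mathbb EX/2)\le e^{-\mathbb EX/24}.\tag{7}$$
Call $L$ *rare* if $\hat H_L<H_L/2$, and let $U_0=\sum_{L\text{ rare}}H_L$. By (7),
$$\|U_0\|_{L^2}\le\sum_LH_Le^{-H_L/48}\lesssim\sum_LH_L^{-2}\le Q_0 .$$

Call a line *low* if its hyperparameter is less than one, and let $J$ be the number of cells in low lines. By Lemma 3(d), with $\psi$ the indicator of $(1/2,1]$, the sum of $z$ over these cells is at most $8J$. Hence $\sum_{L\text{ low}}H_L\le U_0+32J$. Every line satisfies
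$$|L|\le H_L/64+64^2|L|^3/H_L^2 .$$
Summing over the low lines gives $J\le U_0/64+J/2+64^2Q_0$. Thus $\|J\|_{L^2}\lesssim Q_0$.

Suppose that row $a$ is exceptional and not rare. Then $r_a\hat H_a>8n_2$. By Lemma 3(c), more than half of $\hat H_a$ comes from low columns. Such rows therefore satisfy
$$\sum H_a\le2\sum\hat H_a\le32J,$$
and if one of them exists, then $J\ge n_1$. Together with the same argument for columns, this gives $U\lesssim U_0+J$ and proves the first claim.

The variable $\sum_b|\eta_{ab}|$ has mean at most $\sqrt{2T}H_a$ and variance at most $2TH_a$. It is thus bounded by $\sqrt{2T}(H_a+\sqrt{H_a}\,d_a)$, where $d_a\ge0$ and $\mathbb Ed_a^2\le1$. The terms $H_a$ are covered by the first claim. For the rare rows,
$$\mathbb E\sum_{a\text{ rare}}\sqrt{H_a}\,d_a\le\sum_a\sqrt{H_a}\,e^{-H_a/48}\lesssim Q_0 .$$
For the other exceptional rows, the Cauchy–Schwarz inequality gives
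$$\sum\sqrt{H_a}\,d_a\le\mathbf 1_{\{J\ge n_1\}}\Big(32J\sum_ad_a^2\Big)^{1/2}\le6J\Big(\frac1{n_1}\sum_ad_a^2\Big)^{1/2}.$$
The expectation of the right side is at most $6\|J\|_{L^2}\lesssim Q_0$. $\square$

### 4.3 The margin

**Lemma 5.** *We have $Q\lesssim\mathbb E\Gamma$.*

*Proof.* **Step 1.** By (7), $\mathbb E(z\wedge1)^{1/3}\gtrsim1$ in every cell. Hölder's inequality and Lemma 3(b) give
$$|L|^3\lesssim\Big(\mathbb E\sum_Ls^2(z\wedge1)\Big)\Big(\mathbb E\sum_L\frac1s\Big)^2\le9H_L^2\,\mathbb E\sum_Ls^2(z\wedge1).$$
Dividing by $H_L^2$, summing over lines and using Lemma 3(e), we obtain $Q_0\lesssim\mathbb E\Gamma$.

Outside the exceptional lines $t\le16\bar t$. These lines contain at most $U$ cells, on which $t\le2$. Thus $\mathbb E\sum t^2\lesssim Q_0$ by Lemma 4. Lemma 3(e) now shows that
$$\Lambda:=\sum\big[r\wedge c+(r-c)^2z+t^2\big]\quad\text{satisfies}\quad\mathbb E\Lambda\lesssim\mathbb E\Gamma .\tag{8}$$

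**Step 2.** Let $r^*$ be the $\lceil n_1/4\rceil$-th largest $r_a$, and define $c^*$ likewise. We claim that, for every realization,
$$\sum_ar_a+\sum_bc_b+n_1n_2(r^*+c^*)\lesssim\Lambda .\tag{9}$$

The rows with $r_a\le2\max_bc_b$ contribute at most $2\sum r\wedge c$ to the first sum. On any other row, $t\le3r/2$ and $r\le2(r-c)$. Lemma 3(a,b) then gives
$$\tfrac23n_2r_a\le r_a^2\sum_b\frac1t\le r_a^2\sum_b(z+2)\le\sum_b\big[4(r-c)^2z+2t^2\big].$$
This bounds $\sum_ar_a$, and $\sum_bc_b$ is symmetric.

Next let $\varphi(v)=v\,(v\wedge c^*)$. Use Lemma 3(b), then $t\le2s$ and Lemma 3(d) with $\psi(v)=v^2$, to get
$$\Big|\sum\varphi(r)\Big(z-\frac1t\Big)\Big|+\Big|\sum\varphi(c)\Big(z-\frac1t\Big)\Big|\lesssim\sum(r\vee c)^2(tz+1)\lesssim\Lambda .$$
Separating the cases $c\le2r$ and $c>2r$ shows that $\varphi(c)\le4\varphi(r)+4(r-c)^2$. Multiplying this by $z$ and summing, we conclude that
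$$\sum\frac{\varphi(c)}t\le4\sum\frac{\varphi(r)}t+C\Lambda\le4\sum r\wedge c^*+C\Lambda .$$
Also $c\wedge c^*\le\varphi(c)/t+r\wedge c^*$. At least a quarter of the columns have $c\ge c^*$, so
$$\tfrac14n_1n_2c^*\le\sum c\wedge c^*\le5\sum r\wedge c^*+C\Lambda\le20\sum r\wedge c+C\Lambda .$$
The bound on $r^*$ is symmetric, and (9) follows.

**Step 3.** Call $L$ *typical* if $\hat H_L+2|L|\le30H_L$. By Markov's inequality this has probability at least $0.9$. At least half of the columns have $c\le c^*$, so Lemma 3(a,b) gives
$$\alpha_a\le60(r_a+c^*)\quad\text{on typical rows},$$
and likewise $\beta_b\le60(c_b+r^*)$ on typical columns. By (9), the sums $\sum_a\alpha_a$, $\sum_b\beta_b$ and $\sum\alpha\wedge\beta$ are $\lesssim\Lambda$ when restricted to typical rows and columns. Each term is retained with probability at least $0.8$. The full sums are therefore $\lesssim\mathbb E\Lambda$.

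Finally, at least $n_1/2$ rows have $\alpha_a\ge\alpha^*$. With probability at least $0.8$, at least half of them are typical, and then one of these has $r_a\le r^*$. On this event $\alpha^*\le60(r^*+c^*)$. Hence $n_1n_2\alpha^*\lesssim\mathbb E\Lambda$, and similarly for $\beta^*$. We conclude by (8). $\square$

### 4.4 The cost of fitting the hyperparameters

**Lemma 6.** *We have $\big|\mathbb E\sum s\eta\big|\lesssim\sqrt T\,Q$.*

*Proof.* We compare $s$ with a deterministic array. Let $t^\circ$ minimize the coercive function $\sum(z^\circ t^\circ-\log t^\circ)$ over positive arrays of the form $r^\circ_a+c^\circ_b$. Then
$$\sum_L1/t^\circ=H_L\quad\text{for every line }L.\tag{10}$$
By moving a constant between $r^\circ$ and $c^\circ$, we may take both nonnegative. Equation (10) then gives $r^\circ\le\alpha$ and $c^\circ\le\beta$. Define
$$t'=(r\wedge16\alpha)+(c\wedge16\beta),\qquad v=t'-t^\circ,\qquad \mathcal E=\sum v^2/\bar t^{\,2}.$$

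**Step 1: row and column components.** Call a row *central* if $\alpha_a\le\delta$, and a column central if $\beta_b\le\delta$. At least half of the rows and half of the columns are central. Put $A_a=\alpha_a+\delta$ and $B_b=\beta_b+\delta$.

Write $v_{ab}=v_a+v_b$, where the column components have mean zero over the central columns. The natural decomposition of $v$ needs a shift of at most $1\wedge16\delta$ to achieve this. Therefore
$$|v_a|\le2\wedge16A_a,\qquad |v_b|\le2\wedge16B_b .$$
Moreover,
$$n_2\sum_a\frac{v_a^2}{A_a^2}\le2\mathcal E,\qquad n_1\sum_b\frac{v_b^2}{B_b^2}\le36\,\mathcal E .\tag{11}$$
The first inequality holds because $\bar t\le A_a$ on central columns, and $\sum_{b\text{ central}}v_{ab}^2\ge n_2v_a^2/2$. For the second, a central row has $\bar t\le B_b$ and $A_a\le2B_b$, so
$$v_b^2/B_b^2\le2v_{ab}^2/\bar t^{\,2}+8v_a^2/A_a^2 .$$
Sum this over all columns and all central rows.

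**Step 2: a noise bound.** Let $\zeta$ be an array of independent centered variables with $\operatorname{Var}\zeta\le\varsigma^2z^\circ$. It need not be independent of $v$. We claim that
$$\mathbb E\Big|\sum v\zeta\Big|\lesssim\varsigma\sqrt{Q\,\mathbb E\mathcal E}.\tag{12}$$

On cells whose row and column are both central, $\bar t\le2\delta$. By (5), the sum of $\bar t^{\,2}\zeta^2$ over these cells has expectation at most $4\varsigma^2n_1n_2\delta$. Cauchy–Schwarz therefore bounds their contribution.

On the other cells $\bar t>\delta$. Let $\zeta_a$ and $\zeta_b$ be the row and column sums of $\zeta$ over these cells, whose contribution is then $\sum_av_a\zeta_a+\sum_bv_b\zeta_b$. We have
$$\mathbb E\sum_a\frac{A_a^2\zeta_a^2}{n_2}\le\frac{2\varsigma^2}{n_2}\sum(\alpha^2+\delta\bar t)z^\circ=\varsigma^2\Big(2\sum_a\alpha_a+4n_1\delta\Big)\lesssim\varsigma^2Q,$$
and similarly for columns. Cauchy–Schwarz and (11) now give (12).

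**Step 3: $\mathbb E\mathcal E\lesssim Q$.** Since $t't^\circ\le16\bar t^{\,2}$, equation (10) gives
$$\frac{\mathcal E}{16}\le\sum v\Big(\frac1{t^\circ}-\frac1{t'}\Big)=\sum v(z^\circ-z)+\sum v\Big(\frac1t-\frac1{t'}\Big)+\sum v\Big(z-\frac1t\Big).$$
The first sum is bounded by (12), with $\varsigma=2$.

The terms of the second sum vanish outside exceptional lines. On an exceptional row, $|1/t-1/t'|\le1/(16\alpha_a)$ and $|v|\le2$. The second sum is thus $\lesssim U$.

For the third, apply Lemma 3(b) to each line. Use $t\le16\bar t$ outside the exceptional lines, and $t\le2$ on them. This gives
$$\Big|\sum v\Big(z-\frac1t\Big)\Big|\lesssim U+\sum_a|v_a|\sigma_a+\sum_b|v_b|\sigma_b,\qquad \sigma_L=\sum_L(\bar tz+1).$$
Since $\|z\|_{L^2}\lesssim z^\circ$ and $\sum_b\bar tz^\circ\ge n_2$, we have $\|\sigma_a\|_{L^2}\lesssim\sum_b\bar tz^\circ$.

Central rows have $|v_a|\le32\delta$. By (5), their expected contribution is $\lesssim n_1n_2\delta$. The other rows have $A_a\le2\alpha_a$, and
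$$\sum_a\frac{\alpha_a^2}{n_2}\Big(\sum_b\bar tz^\circ\Big)^2\le\sum_a\frac{\alpha_a^2H_a}{n_2}\sum_b\bar t^{\,2}z^\circ\le\sum\bar t^{\,3}z^\circ\le4Q_0 .$$
By (11), their expected contribution is $\lesssim\sqrt{Q\,\mathbb E\mathcal E}$. Columns are treated in the same way.

Together with Lemma 4, these bounds give $\mathbb E\mathcal E\lesssim Q+\sqrt{Q\,\mathbb E\mathcal E}$. As $\mathcal E$ is bounded, $\mathbb E\mathcal E\lesssim Q$.

**Step 4.** Write $s=t^\circ+v+(s-t')$. We have $\mathbb E\sum t^\circ\eta=0$. By (12) and Step 3, $\mathbb E|\sum v\eta|\lesssim\sqrt T\,Q$. On exceptional lines $|s-t'|\le2$, so Lemma 4 bounds their contribution. Elsewhere $t'=t$, and $|s-t'|\le2rc\lesssim\alpha\beta$. Since $(\alpha\beta)^2\le(\alpha\wedge\beta)\bar t^{\,3}$,
$$\sum\alpha\beta\,\mathbb E|\eta|\le\sqrt{2T}\Big(\sum\alpha\wedge\beta\Big)^{1/2}\Big(\sum\bar t^{\,3}z^\circ\Big)^{1/2}\lesssim\sqrt T\,Q.\qquad\square$$

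*Proof of Theorem 2.* By (4) and Lemmas 5 and 6,
$$(\mathcal R_{LS}-\mathcal R_K)/\nu\ge(T-C\sqrt T)\,\mathbb E\Gamma,\qquad \mathbb E\Gamma\gtrsim Q>0 .$$
It remains to compare $\mathbb E\Gamma$ with $Z$. On a null line, Lemma 3(b) gives
$$\sum_L(1-s)^3\le\sum_L\frac{(1-s)^3}{s}=\sum_L(1-s)^2(z-1).$$
Hölder's inequality yields $\sum_L(1-s)^3\le\sum_L|z-1|^3$. On this line $Tz$ is a central chi-square variable with $T$ degrees of freedom, so $\mathbb E|z-1|^3\lesssim T^{-3/2}$. Hence $\mathbb E\sum_L(1-s)\lesssim|L|/\sqrt T$.

The null lines have total length at most $2Z$, and
$$s^2(z\wedge1)\ge1-2(1-s)-|z-1|.$$
Lemma 3(e) therefore gives $\mathbb E\Gamma\ge(1-C/\sqrt T)Z$. The theorem follows for a sufficiently large $C_0$. $\square$

**Remark 7.** Some lower bound on $T$ is necessary. For a single cell, the estimate is $(1-T/\|Y\|^2)_+Y$. Its gain over least squares behaves as $T(T-4)/\|\vartheta\|^2$ for large $\|\vartheta\|$, so dominance fails at $T=3$. Our constant $C_0$ is large and has not been optimized. We do not know whether $T\ge4$ suffices.

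## 5 Arbitrary regressors and feedback

Assumption 1 is an idealization when past outputs are among the regressors. The next result needs neither orthogonality nor finite impulse responses.

**Theorem 8.** *Consider any kernels $P_i$, any true system and any selection of the stationary point.*

*(i) In the model of Section 2, with arbitrary feedback, $\mathcal R_K\le(1+\sqrt2)^2\,\mathcal R_{LS}$.*

*(ii) If the regressors are deterministic and $W\ne0$, then*
$$\mathcal R_K\le(1+C\kappa)\,\mathcal R_{LS},\qquad \kappa^2=\frac{n_\xi\log(2nM)}{\operatorname{tr}W/\|W\|}.$$

*Proof.* (i) An entry of $W$ with time indices $\tau,\tau'$ is determined by the data before time $\tau\vee\tau'$. Hence $\mathcal R_{LS}=\mathbb E\|e\|_W^2=\mathbb E\operatorname{tr}W$. Proposition 1 and $V\ge I$ give $\|\hat e\|_W^2\le2\operatorname{tr}W$. Since $\hat\mu-\mu=e-\hat e$, Minkowski's inequality proves the claim.

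(ii) By (i) we may assume $\kappa\le1$. Rescale the loss so that $\|W\|=1$, and put $\varrho=\operatorname{tr}W\in[1,n]$ and $\mathbf b=W^{1/2}V^{-1}\mu$. Proposition 1 gives
$$\|e-\hat e\|_W^2-\|e\|_W^2\le2\big[\operatorname{tr}(WV^{-1})-e^\top WV^{-1}e\big]-2e^\top W^{1/2}\mathbf b,\tag{13}$$
$$\|\mathbf b\|\le\sqrt{2\varrho}+\|W^{1/2}V^{-1}e\|.\tag{14}$$
The event $\|e\|>3\sqrt n$ has probability at most $e^{-2n}$. The loss is at most $2\|e\|^2+4n$, so this event contributes $O(1)$ to the risk. Outside it, $\|\mathbf b\|\le5\sqrt n$.

For positive hyperparameters, the entries of $V^{-1}$ and $\mathbf b$ are rational functions of $\xi$. They have a common positive denominator and degrees at most $n(M+1)$. We use the fact that $k$ real polynomials of degree at most $d$ in $n_\xi$ variables realize at most $(Ckd)^{n_\xi}$ sign vectors (Warren, 1968; Pollack and Roy, 1993).

Compare each entry with every multiple of $n^{-2}$ in $[-6\sqrt n,6\sqrt n]$, and keep one $\xi$ for each resulting sign vector. This gives a deterministic set of at most $\exp D$ points, where $D=Cn_\xi\log(2nM)$. Every $\xi$ with $\|\mathbf b\|\le5\sqrt n$ has a representative in this set whose entries differ by at most $2n^{-2}$. Boundary points are included by continuity. Passing to the representative changes each term in (13) and (14) by $O(1)$.

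For a fixed representative, $WV^{-1}$ has operator norm at most $1$ and squared Frobenius norm at most $\varrho$. The Hanson–Wright inequality, Gaussian concentration and a union bound give
$$\mathbb E\max\big|\operatorname{tr}(WV^{-1})-e^\top WV^{-1}e\big|\lesssim\sqrt{\varrho D}+D,$$
$$\Big\|\max\|W^{1/2}V^{-1}e\|\Big\|_{L^2}\lesssim\sqrt\varrho+\sqrt D,\qquad \Big\|\max\frac{|e^\top W^{1/2}\mathbf b|}{\|\mathbf b\|}\Big\|_{L^2}\lesssim\sqrt D,$$
where the maxima run over representatives and $0/0=0$. Substituting in (13) and (14), we obtain $\mathcal R_K-\mathcal R_{LS}\lesssim\sqrt{\varrho D}+D\lesssim\kappa\varrho$. $\square$

**Remark 9.** With equal noise variances, $W=I_{p_1p_2}\otimes W_0$, where $W_0$ is the Gram matrix of one node. If $p_1$ and $p_2$ are comparable and $m=O(p_1)$, then $n_\xi=O(p_1p_2)$. In that case $\kappa\to0$ as soon as the effective rank $\operatorname{tr}W_0/\|W_0\|$ outgrows $\log(nM)$. Proposition 1 and Theorem 8 also hold for the hierarchical kernel of Zorzi (2022), in which $\lambda=\gamma$, because the direction (3) respects this constraint.

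## 6 Counterexamples for other kernels

We return to Assumption 1 and the notation of Section 4.1. The most obvious way to obtain a Kronecker support is to use a Kronecker product kernel, as in multi-task regression (Bonilla et al., 2008). Even the constant-factor bound of Theorem 8 then fails.

**Proposition 10.** *Replace (1) by $x_{ab}=\lambda_a\gamma_b$, and minimize $\ell$ globally. For all $n_1,n_2\ge2$ and all $T$, the supremum of the risk over true systems is infinite.*

*Proof.* Fix $\vartheta_{22}$, let $\|\vartheta_{11}\|\to\infty$, and set the other responses to zero. Fix also the noise. Each cell has cost $\log(1+x)+z/(1+x)$, which is nonnegative and at least $\log z+1$. The feasible choice $x_{11}=z_{11}-1$, with all other entries zero, has total cost $\log z_{11}+O(1)$.

At a global minimum, $x_{12}$ and $x_{21}$ therefore remain bounded. Also $z_{11}/(1+x_{11})\le\log z_{11}+O(1)$, so $x_{11}\to\infty$. Hence $x_{22}=x_{12}x_{21}/x_{11}\to0$. By Fatou's lemma, $\liminf\mathcal R/\nu\ge\|\vartheta_{22}\|^2$, which is arbitrary. $\square$

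Deeper hierarchies have support $E_1\otimes\dots\otimes E_d$. The maximum entropy construction then gives a $d$-way array of cells, with
$$\frac1{x_{a_1\dots a_d}}=\sum_{k=1}^d\frac1{\lambda^{(k)}_{a_k}}.\tag{15}$$
Theorem 2 does not extend to this kernel.

**Proposition 11.** *Consider (15) with $d\ge3$ factors of size $p_1\times p_1$, where $p_1\ge2$. There is $\epsilon>0$ such that, for every sufficiently large $T$, some true system has $\mathcal R_K\ge(1+\epsilon)\mathcal R_{LS}$ for every selection of the stationary point.*

*Proof.* The array has side $q=p_1^2\ge4$. For each cell, let $j$ count how many of $a_1,a_2,a_3$ equal $1$, and put $t^\circ=j+1/(2q^3)$. With $D=0.9(q-1)^2$, define
$$\Delta=\frac{2D}{(q-1)^3},\quad-0.9,\quad0,\quad D\qquad\text{for }j=0,1,2,3\text{ respectively}.$$
The array $\Delta$ sums to zero on every slice, that is, whenever one index is fixed. Thus $\bar z=1/t^\circ+\Delta$ is positive and has the same slice sums as $1/t^\circ$. Moreover,
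$$\sum\big[(t^\circ)^2\bar z-2t^\circ\big]=q^{d-3}\big(6D-3q^2-\tfrac12\big)\ge\tfrac1{10}.\tag{16}$$

We claim that if $S\to\infty$ and $z/S\to\bar z$, then $Ss\to t^\circ$ along any sequence of stationary points. Raising all hyperparameters at unit speed gives $\dot x\in[1/d,1]$, so $\sum s^2z\le d\sum s$. Hence $Ss$ is bounded, and eventually all hyperparameters are positive. As in Lemma 3(b), the sum of $(1-s)^2(z-1/s)$ vanishes on every slice. This bounds $Ss$ away from zero.

The array $Ss/(1-s)=S/x$ is a sum of functions of one index each. So is any limit point $t'$ of $Ss$, and $1/t'$ has the same slice sums as $1/t^\circ$. Therefore $\sum(t'-t^\circ)(1/t^\circ-1/t')=0$. This forces $t'=t^\circ$ and proves the claim.

By (16), we can now fix $S$ with $S\bar z>1$, and a neighborhood of $S\bar z$ on which every stationary point has $\Gamma\le-1/(20S)$. Choose the true system so that $z^\circ=S\bar z$. As $T\to\infty$, we have $z\to z^\circ$ in probability and $\mathbb E|\eta|/T\to0$. Since always $\Gamma\le2q^d$, identity (4) gives
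$$\liminf_{T\to\infty}\frac{\mathcal R_K-\mathcal R_{LS}}{\nu T}\ge\frac1{20S}.$$
As $\mathcal R_{LS}=\nu Tq^d$, the result follows. $\square$

## 7 Conclusions

We have studied the risk of the maximum entropy Kronecker estimator without assuming that its prior is correct or that its likelihood is globally optimized. For orthogonal regressors and sufficiently long impulse responses, it dominates least squares on every network, and it nearly matches an oracle on Kronecker networks. With feedback, its weighted prediction risk is within a universal factor of that of least squares. Dominance depends both on the form $\lambda\gamma/(\lambda+\gamma)$ and on having only two factors. The smallest admissible length $T$, and exact dominance in closed loop, remain open.
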